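# Confidence Bounds for False Ancestors in High Dimensional Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimated directed acyclic graph (DAG) asserts that some variables are ancestors of others. We ask how many of these assertions can be guaranteed from $n$ observations of $p\gg n$ ordered Gaussian variables, when the guarantee must hold for every covariance matrix, however dense or ill conditioned. We construct a finite-sample confidence bound by reducing the question to a labelling problem for permutations. When $p=n^a$ variables form randomly interleaved pathways of $\ell\ge3$ nodes, two thresholds appear. For $1<a<4/3$, the smallest false proportion that can be guaranteed is exactly $2/\ell$, and this value jumps at $a=4/3$. As $\ell$ grows, it tends to zero for every $a<2$, whereas for $a\ge2$ it equals one for every $\ell$. These conclusions persist if the smallest eigenvalue is assumed to exceed $\exp(-n^\beta)$ with $\beta>1$. With $\beta<1$, a vanishing false proportion can be guaranteed for every $a$.

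## 1 Introduction

A common use of an estimated DAG is to decide which variables lie upstream of a given one. When an ordering of the variables is available, Shojaie and Michailidis (2010) estimate the graph by a sequence of penalized regressions. Following Meinshausen and Bühlmann (2006), they also choose the penalty to control an error defined through *ancestral sets*. Their argument bounds the probability of selecting an edge between two variables with no ancestor in common, and it needs neither sparsity nor a bound on eigenvalues. It does not distinguish an ancestor of a variable from a node that merely shares an ancestor with it. We ask whether ancestry itself admits a guarantee of the same generality.

Existing error control requires more information. Drton and Perlman (2007) control edge errors in ordered DAGs when $n>p$. For larger $p$, the false discovery rate procedure of Liu (2013), the confidence intervals of Janková and van de Geer (2018), and the pathway tests of Li et al. (2020) rely on sparsity and regularity conditions. The false positive guarantees of Jahn et al. (2026) also place assumptions on the model. There is good reason for such conditions: inference on a single regression coefficient, explained variance or conditional independence breaks down in unrestricted high dimensional Gaussian models (Verzelen and Gassiat, 2018; Bradic et al., 2022; Lundborg et al., 2022). To our knowledge, no nontrivial guarantee on ancestry throughout a DAG, valid over all Gaussian laws, was known for $p\gg n$.

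In this paper we show that such guarantees exist, and we locate the dimension at which they end. A law that fits the data can conceal about $p/n$ variables in directions of very small variance. Each direction can be reused by a relay, in which one node carries the innovation of the next in its low-order digits. A single relay can produce a false ancestor on almost every pathway. However, relays also create true ancestral relations, and several relays that cross in conflicting orders restore a relation they were meant to remove. This limits the number of false ancestors on a typical pathway to one when $p\le n^{4/3-\epsilon}$, and to a constant independent of its length when $p\le n^{2-\epsilon}$. Both exponents are optimal.

## 2 Representation of Ancestral Relations

### 2.1 The Ordered Gaussian Model

Let $V=\{1,\dots,p\}$ carry the known ordering, and let $X\sim N(0,\Sigma)$ with $\Sigma\succ0$ arbitrary. There is a unique representation
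$$X_i=\sum_{j<i}A_{ij}X_j+\sigma_iZ_i,\qquad Z\sim N(0,I),\quad \sigma_i>0 .$$
The DAG $G(\Sigma)$ has an edge $j\to i$ when $A_{ij}\ne0$. The Cholesky factor $\Gamma=(I-A)^{-1}\operatorname{diag}(\sigma_i)$ of $\Sigma$ is the influence matrix of Shojaie and Michailidis with rescaled columns.

Let $an(i)$ consist of $i$ and its ancestors in $G(\Sigma)$. A set $D$ is *closed* if $an(i)\subseteq D$ for all $i\in D$. We write $\Sigma_{\cdot D}=(\Sigma_{ij\cdot D})$ for the conditional covariance of $X_{V\setminus D}$ given $X_D$, and $\|\cdot\|$ for the operator norm. For a second covariance matrix $\hat\Sigma$ with Cholesky factor $\hat\Gamma$, put
$$\Psi=\hat\Gamma^{-1}\Sigma\hat\Gamma^{-\mathsf T},\qquad \Delta=\|\Psi-I\|_F^2 .$$

**Lemma 2.1.**

(i) $j\in an(i)$ if and only if $i$ can be reached from $j$ by steps $u\to v$ with $\Gamma_{vu}\ne0$.

(ii) If $D$ is closed, $i,j\notin D$ and $an(i)\cap an(j)\subseteq D$, then $\Sigma_{ij\cdot D}=0$.

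(iii) For every $D$, $\ \|\Sigma_{\cdot D}-\hat\Sigma_{\cdot D}\|_F^2\le\|\hat\Sigma\|^2\Delta$.

*Proof.* Each of $\Gamma$ and $\Gamma^{-1}$ is a polynomial in the other, which gives (i). If $D$ is closed, then $X_D$ and $Z_D$ determine each other. Hence $\Sigma_{ij\cdot D}=\sum_{v\notin D}\Gamma_{iv}\Gamma_{jv}$, which gives (ii).

For (iii), list $D$ first and write $\hat\Sigma=BB^{\mathsf T}$ with $B$ block lower triangular. The matrix $\Phi=B^{-1}\Sigma B^{-\mathsf T}$ has the same eigenvalues as $\Psi$, and
$$\Sigma_{\cdot D}-\hat\Sigma_{\cdot D}=B_{22}(\Phi_{\cdot D}-I)B_{22}^{\mathsf T}.$$
Now $(\Phi_{\cdot D})^{-1}$ is a principal submatrix of $\Phi^{-1}$. Cauchy interlacing, applied separately to the eigenvalues above and below one, gives $\|\Phi_{\cdot D}-I\|_F^2\le\Delta$. Finally, $\|B_{22}\|^2\le\|\hat\Sigma\|$. ∎

### 2.2 Admissible Families

**Definition 2.2.** Let $\mathcal S$ be a finite set of points $\pi=(\pi_1,\dots,\pi_k)\in\mathbb R^k$. An *$M$-labelling* gives each point labels $x_1(\pi),\dots,x_k(\pi)\in\{1,\dots,M\}$. Write $\pi\to_t\pi'$ if $x_t(\pi)=x_t(\pi')$ and $\pi_t<\pi'_t$. A *circuit* is a closed walk
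$$\pi^0\to_{t_1}\pi^1\to_{t_2}\cdots\to_{t_j}\pi^j=\pi^0,\qquad t_1<\dots<t_j .$$
The set $\mathcal S$ is *$M$-admissible* if some $M$-labelling has no circuit.

Admissibility passes to subsets and depends only on the $k$ coordinate orders. For $k=1$, every set is 1-admissible. For $k=2$, a set with distinct coordinates is $M$-admissible exactly when it is a union of $M^2$ increasing sequences, one for each pair of labels.

## 3 Confidence Bounds for False Ancestors

### 3.1 Problem Formulation

Let $\hat G$ be an estimated DAG. A directed path of $\hat G$ with last node $i$ is *$k$-false* if at least $k$ of its nodes lie outside $an(i)$. Let $N_k$ be the largest number of vertex-disjoint $k$-false paths. We seek an upper confidence bound for $N_k$ that is valid for all $\Sigma\succ0$.

### 3.2 The Algorithm

Fix $\alpha\le1/2$ and $\tau>0$. Suppose that $p\ge n$ and $n_2:=\lfloor n/2\rfloor\ge100/\alpha$.

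**Algorithm 1.**

1. From the first $n-n_2$ observations, compute any estimate $\hat\Sigma\succ0$, and set $\hat G=G(\hat\Sigma)$.

2. Multiply the remaining observations by $\hat\Gamma^{-1}$ to obtain $W_1,\dots,W_{n_2}$. Compute
$$\hat\Delta=\frac1{n_2(n_2-1)}\sum_{i\ne j}\operatorname{tr}\{(W_iW_i^{\mathsf T}-I)(W_jW_j^{\mathsf T}-I)\},\qquad \bar\Delta=2\hat\Delta+\frac{18p}{n_2\sqrt\alpha}.$$

3. Cut $V$ into $w=\lceil\log p\rceil$ intervals whose lengths differ by at most one. Call a directed path of $\hat G$ *regular* if its nodes lie in distinct intervals and
$$|\hat\Sigma_{ij\cdot D}|\ge\tau\|\hat\Sigma\| \tag{3.1}$$
for all nodes $j<i$ of the path and all sets $D$ disjoint from its segment from $j$ to $i$. Let $N_0$ be the largest number of disjoint irregular paths.

4. Put $M=\max\{1,\lceil w(1+k\log p)\bar\Delta/\tau^2\rceil\}$. Consider families of disjoint increasing $k$-tuples of nodes, each tuple lying on a directed path of $\hat G$. Let $\hat N_k$ be $N_0$ plus the largest size of such a family that is $M$-admissible.

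The statistic $\hat\Delta$ is the one used for covariance testing by Chen et al. (2010) and Cai and Ma (2013). Estimating the loss on held-out data is a standard route to honest confidence sets; see Nickl and van de Geer (2013). The new step is the passage from $\Delta$ to ancestry.

**Theorem 3.1 (Validity).** *For every $\Sigma\succ0$, with probability at least $1-\alpha$, we have $N_k\le\hat N_k$ for all $k\ge1$.*

This theorem and the theorems of Section 4 are proved in the Appendix.

### 3.3 Computational Complexity

Given $\hat\Gamma$, step 2 costs $O(np^2)$. When the skeleton of $\hat G$ is a forest, Lemma A.2 verifies (3.1) without a search over $D$. For $k=2$, the maximum in step 4 may be replaced by its upper bound $M^2L$. Here $L$ is the length of the longest increasing sequence of ancestor–descendant pairs of $\hat G$, which is computable in polynomial time. For $k\ge3$ we do not know an efficient implementation of step 4.

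## 4 Asymptotic Properties

### 4.1 Assumptions

We evaluate the bounds at a sparse model $\Sigma_0$, with graph $G_0$, of the following kind. These assumptions play no part in validity.

- **(B-0)** $p=\ell N$ with $\ell\ge2$ fixed, and $\log p/\log n\to a\in(1,\infty)$.
- **(B-1)** $G_0$ has $N$ components of $\ell$ nodes, and the skeleton of each is a tree. The eigenvalues of $\Sigma_0$ lie in $[1/K,K]$, and all edge coefficients have modulus at least $\delta$. The constants $K\ge1$ and $0<\delta\le1$ are fixed.
- **(B-2)** Each component has a fixed topological order, and these orders are interleaved uniformly at random.

To generate (B-2), draw $\ell$ independent uniform *keys* for each component, assign them to its nodes in increasing order, and sort all nodes by key.

In step 1 we use the ordered lasso of Shojaie and Michailidis, with penalty a large multiple of $(\log p/n)^{1/2}$. We delete coefficients of modulus below $\delta/2$ and refit by least squares. We take $\tau=(\delta/2)^\ell(2K)^{-2\ell}$.

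### 4.2 Thresholds for the Number of False Ancestors

**Theorem 4.1 (Attainable Guarantees).** *Under (B-0)–(B-2), $\operatorname{pr}(\hat G=G_0)\to1$, and the following hold.*

*(i) If $a<4/3$, then $\hat N_2=o_P(p)$.*

*(ii) If $a<2h/(h+1)$ for an integer $h\ge2$, then $\hat N_{h^3}=o_P(p)$.*

Thus, for each $a<2$, the number of false ancestors on almost every estimated path is guaranteed to be below a constant that does not depend on $\ell$. The next result limits every procedure.

**Theorem 4.2 (Undetectable False Ancestors).** *Assume (B-0)–(B-2). Let $1\le k\le\ell$ and $a>2k/(k+1)$, and mark any $k$ nodes in each component before interleaving. With probability tending to one over the ordering, there are a set $\mathcal S$ of $(1-o(1))N$ components and a random covariance matrix $\Sigma$ such that:*

*(i) in $G(\Sigma)$, no marked node of a component in $\mathcal S$ is an ancestor of any other node of that component;*

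*(ii) the mixture $\operatorname{E}\{N(0,\Sigma)^{\otimes n}\}$ is within $o(1)$ of $N(0,\Sigma_0)^{\otimes n}$ in total variation;*

*(iii) the eigenvalues of $\Sigma$ lie in $[\exp(-Cn\log^3p),\,C]$ for a constant $C$.*

Lemma A.5 gives a version for every ordering. Up to logarithmic factors in $M$ and $o(p)$ components, admissibility with $M\approx p/n$ is both necessary and sufficient for a pattern of false ancestors to escape detection. The ordering therefore matters. If the components are listed one after another, the marked tuples are 1-admissible, and almost all ancestral relations can be false for every $a>1$.

Suppose now that each component is a directed path. Let FDP be the fraction of ancestor–descendant pairs of $\hat G$ that are not such pairs in $G(\Sigma)$. Call a procedure $(\hat G,\hat f)$ *valid* if $\operatorname{pr}_\Sigma(\mathrm{FDP}\le\hat f)\ge1-\alpha$ for all $\Sigma\succ0$. Let $f^*$ be the infimum of the numbers $f$ for which some valid procedure satisfies $\operatorname{pr}(\hat G=G_0,\ \hat f\le f)\to1$ under (B-0)–(B-2).

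**Corollary 4.3 (False Discovery Proportion).**

*(i) If $1<a<4/3$, then $f^*=2/\ell$.*

*(ii) If $a<2h/(h+1)$, then $f^*\le2h^3/\ell$.*

*(iii) If $a>2k/(k+1)$ and $k<\ell$, then $f^*\ge k(2\ell-k-1)/\{\ell(\ell-1)\}$.*

*In particular, $f^*$ jumps at $a=4/3$ for every $\ell\ge3$. If $a<2$, then $f^*\to0$ as $\ell\to\infty$. If $a\ge2$, then $f^*=1$ for every $\ell$.*

*Proof.* If $\hat G$ consists of $N$ disjoint paths of $\ell$ nodes, report $\hat f=2(k-1)/\ell+\hat N_k/N$. Otherwise report $\hat f=1$. A component with no $k$-false path has at most $(k-1)(\ell-1)$ false pairs, so the procedure is valid by Theorem 3.1. Theorem 4.1 gives (ii) and the upper bound in (i).

For (iii), mark the first $k$ nodes of each path, and let $f_k$ be the stated fraction. Under each matrix $\Sigma$ of Theorem 4.2, the graph $G_0$ has FDP at least $f_k-o(1)$. For $f<f_k$ and large $n$, a valid procedure therefore gives the event $\{\hat G=G_0,\hat f\le f\}$ probability at most $\alpha$ under the mixture. Its probability under $\Sigma_0$ is then at most $\alpha+o(1)$. Taking $k=1$ completes (i), and taking $k=2$ and $k=\ell-1$ gives the jump and the value one. ∎

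### 4.3 The Role of the Smallest Eigenvalue

The laws in Theorem 4.2 are extremely ill conditioned. The following bound, which holds for any estimated graph, shows that they have to be.

**Theorem 4.4 (Logarithmic Cost of Conditioning).** *Let $\phi_{\min}(\Sigma)$ be the smallest eigenvalue of $\Sigma$, and put $\kappa=\max\{1,\|\hat\Sigma\|/\phi_{\min}(\Sigma)\}$. With probability at least $1-\alpha$,*
$$\#\{(j,i):\ \hat\Gamma_{ij}^2\ge\tau\|\hat\Sigma\|,\ j\notin an(i)\}\le\tau^{-1}\bar\Delta\log(e\kappa)\qquad\text{for all }\tau>0 .$$

Suppose validity is required only when $\phi_{\min}(\Sigma)\ge\exp(-n^\beta)$. In the pathway model, the proof of Theorem 4.1 gives $\bar\Delta=O_P(p\log p/n)$, and $\hat\Gamma_{ij}^2/\|\hat\Sigma\|$ is bounded away from zero on all estimated ancestral pairs. Hence $f^*=0$ for every $a$ if $\beta<1$. If $\beta>1$, Corollary 4.3 holds unchanged, by Theorem 4.2(iii).

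## 5 Conclusion

An ordering of the variables, together with Gaussianity, is enough to guarantee most of the ancestral relations along long, randomly interleaved pathways when $p\le n^{2-\epsilon}$. The exponent 2 cannot be increased. The exponent $4/3$ is the exact point at which a second false ancestor becomes possible.

Three questions remain. For $4/3<a<2$, the number of false ancestors that cannot be excluded is determined only between orders $(2-a)^{-1}$ and $(2-a)^{-3}$. Step 4 lacks an efficient implementation for $k\ge3$. Finally, Theorem 3.1 applies to every estimated graph, but we have evaluated its power only for forests with bounded components, and with constants that are not tuned for practical sample sizes.

## Appendix: Technical Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $p$, $N$ or $M$.

**Lemma A.1.** *Given $\hat\Sigma$, we have $\operatorname{pr}(\Delta\le\bar\Delta)\ge1-\alpha$ and $\operatorname{E}|\hat\Delta|\le C(\Delta+p/n)$.*

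*Proof.* Put $Y_i=W_iW_i^{\mathsf T}-\Psi$. Then
$$\hat\Delta-\Delta=\frac2{n_2}\sum_i\operatorname{tr}\{Y_i(\Psi-I)\}+\frac1{n_2(n_2-1)}\sum_{i\ne j}\operatorname{tr}(Y_iY_j),$$
and the two sums are centred and uncorrelated. Gaussian fourth moments give
$$\operatorname{var}\operatorname{tr}\{Y_1(\Psi-I)\}\le2\|\Psi\|^2\Delta,\qquad \operatorname{E}\{\operatorname{tr}(Y_1Y_2)\}^2=2(\operatorname{tr}\Psi^2)^2+2\operatorname{tr}\Psi^4 .$$
Since $\|\Psi\|\le1+\sqrt\Delta$ and $\operatorname{tr}\Psi^2\le2(p+\Delta)$, the standard deviation of $\hat\Delta$ is at most
$$\sqrt{8/n_2}\,(\sqrt\Delta+\Delta)+8(p+\Delta)/n_2\le\big(\sqrt{18/n_2}+8/n_2\big)\Delta+9p/n_2 .$$
By Chebyshev's inequality, $|\hat\Delta-\Delta|\le\Delta/2+9p/(n_2\sqrt\alpha)$ with probability at least $1-\alpha$. Both claims follow. ∎

**Proof of Theorem 3.1.** Work on the event $\Delta\le\bar\Delta$, and take disjoint regular $k$-false paths. On each path choose nodes $\pi_1<\dots<\pi_k$ outside $an(\pi_{k+1})$, where $\pi_{k+1}$ is the last node. It suffices to show that the tuples $(\pi_1,\dots,\pi_k)$ are $M$-admissible.

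For $t\le k$, define
$$\pi'\prec_t\pi\quad\Longleftrightarrow\quad \pi'_t\in\bigcap_{u=t}^{k+1}an(\pi_u).$$
This relation is transitive. It is irreflexive because $\pi_t\notin an(\pi_{k+1})$, and it implies $\pi'_t<\pi_t$.

Let $\mathcal A$ be an antichain whose nodes $U=\{\pi_t:\pi\in\mathcal A\}$ lie in one of the $w$ intervals, with right endpoint $b$. Put $d(v)=|an(v)\cap U|$. For $\pi\in\mathcal A$, consider the sets $B_u=an(\pi_t)\cap an(\pi_u)$ for $t<u\le k+1$. There are at most $k$ of them, and no element of $U$ belongs to all. Hence some $u=u(\pi)$ satisfies
$$|B_u\cap U|\le(1-1/k)\,d(\pi_t)<e^{-1/k}d(\pi_t). \tag{A.1}$$

Fix an integer $0\le s\le k\log p$. Consider the members of $\mathcal A$ with $e^{s/k}\le d(\pi_t)<e^{(s+1)/k}$, and the closed set
$$D=\{v\le b:\ d(v)<e^{s/k}\}.$$
For each such member, $B_{u(\pi)}$ is closed, so (A.1) gives $B_{u(\pi)}\subseteq D$. The node $\pi_t$ is not in $D$. Later nodes of its path exceed $b$, so they are not in $D$ either.

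By Lemma 2.1(ii), the $(\pi_t,\pi_{u(\pi)})$ entry of $\Sigma_{\cdot D}$ is zero. By (3.1), the same entry of $\hat\Sigma_{\cdot D}$ has modulus at least $\tau\|\hat\Sigma\|$. Lemma 2.1(iii) allows at most $\Delta/\tau^2$ such entries. Summing over $s$ gives
$$|\mathcal A|\le(1+k\log p)\Delta/\tau^2 .$$

A finite partial order with no antichain larger than $m$ is a union of $m$ chains (Dilworth, 1950). Applying this in each interval partitions the family into at most $M$ chains of $\prec_t$. Let $x_t(\pi)$ be the chain containing $\pi$. Then $\pi'\to_t\pi$ implies $\pi'\prec_t\pi$.

Suppose there is a circuit, and put $t_{j+1}=k+1$. Then $\pi^{i-1}_{t_i}\in an(\pi^i_{t_{i+1}})$ for $i=1,\dots,j$. Chaining these relations gives $\pi^0_{t_1}\in an(\pi^0_{k+1})$, a contradiction. ∎

**Lemma A.2.** *Suppose that the skeleton of $G(\Sigma)$ is a forest, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and all edge coefficients have modulus at least $\delta$. If $D$ is disjoint from a path $v_1\to\dots\to v_s$, then $|\Sigma_{v_1v_s\cdot D}|\ge\delta^{s-1}K^{1-2s}$.*

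*Proof.* Each branch left after deleting the path is attached to it by at most one edge. In the DAG factorization of the density, fix $x_D$ and integrate out the other variables in the branches.

A branch attached through a child of $v_i$ leaves a factor that involves, among the path variables, only $x_{v_i}$. Branches attached through parents of $v_i$ turn the factor of $v_i$ into a normal density in $x_{v_i}-A_{v_iv_{i-1}}x_{v_{i-1}}$. Its variance is at most $\operatorname{var}(X_{v_i})\le K$, since the parents of a node in a forest are independent.

The conditional precision matrix $J$ of the path is therefore tridiagonal, with $|J_{i,i-1}|\ge\delta/K$. Also $\|J\|\le K$. The result follows from $|(J^{-1})_{1s}|=\prod_{i=2}^s|J_{i,i-1}|/\det J$. ∎

The next two lemmas bound admissible subsets of random points. The first treats labels drawn independently for each point. The symbol $\star$ marks a point that is left out and cannot take part in a circuit.

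**Lemma A.3.** *Let $h\ge2$, $k=h^3$ and $\theta>0$. Let $\mu$ be a law of $(q,x)\in[0,1]^k\times(\{1,\dots,M\}^k\cup\{\star\})$ under which $q$ is uniform and $\mu(x\ne\star)\ge\theta$. Draw $hm$ independent labelled points from $\mu$, where $m\ge M^{2h/(h-1)}$. Any random set $R$ of these points that meets every circuit satisfies $\operatorname{E}|R|\ge c(h,\theta)\,m$.*

*Proof.* Let $\nu=\mu(\cdot\mid x\ne\star)$. We also write $\nu(\cdot)$ for marginal and conditional densities with respect to Lebesgue and counting measure, evaluated at $(q,x)\sim\nu$. All marginal densities are at most $1/\theta$.

*Choice of coordinates.* For $|S|=h-1$ and $t\notin S$, put $I(t,S)=\operatorname{E}\log\nu(q_t\mid q_S,x_S)$. Subadditivity of entropy gives
$$\sum_{t\notin S}I(t,S)\le\operatorname{E}\log\nu(q,x_S)-\operatorname{E}\log\nu(q_S,x_S)\le\log(1/\theta)+(h-1)\log M .$$
Since $k-h+1\ge h(h-1)^2$, averaging yields a set $T$ of $h$ coordinates with
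$$\sum_{t\in T}I(t,T\setminus t)\le\log(1/\theta)+\frac{\log M}{h-1}.$$
Discard the other coordinates, renumber $T$ in increasing order as $1,\dots,h$, and read indices modulo $h$.

Let $\rho_t=\nu(q_t\mid q_{T\setminus t},x_{T\setminus t})$. As $\operatorname{E}\rho_t^{-1}\le1$, the negative part of $\log\rho_t$ has mean at most one. By Markov's inequality, with probability at least $1/2$,
$$\prod_t\max(1,\rho_t)\le CM^{2/(h-1)}. \tag{A.2}$$

*Density bounds.* Put $V_t=(q_t,x_t,x_{t+1})$ and $V_J=(V_t)_{t\in J}$. We use three facts.

- $\operatorname{E}\{1/\nu(V_t)\}\le M^2$.
- If $J'$ contains neither $t$ nor $t-1$, then $V_{J'}$ is a function of $(q_{T\setminus t},x_{T\setminus t})$. Hence $\operatorname{E}\{\nu(q_t\mid V_{J'})/\rho_t\}\le1$.
- Let $u_t$ be the conditional distribution function of $q_{t+1}$ given $V_t$, evaluated at $q_{t+1}$. Then $u_t$ is uniform.

Consequently there is an event $\mathcal E$ of probability at least $1/4$ on which (A.2) holds and, for all such $t$ and $J'$,
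$$\nu(V_t)\ge cM^{-2},\qquad \nu(q_t\mid V_{J'})\le C\rho_t,\qquad u_t\ge c .$$
We claim that on $\mathcal E$, for every nonempty $J\subseteq T$,
$$r_J:=\frac{\nu(V_J)}{\prod_{t\in J}\nu(V_t)}\le Cm^{|J|-1}. \tag{A.3}$$
This is trivial for $|J|=1$. For $J=T$, we have $r_T\le CM^{2h}\le Cm^{h-1}$.

Otherwise, list $J$ in backward cyclic order, starting from an index outside $J$. The set $J'$ of elements listed before $t$ contains neither $t$ nor $t-1$. Since the labels are discrete, $\nu(V_t\mid V_{J'})\le\nu(q_t\mid V_{J'})\le C\rho_t$. The chain rule and (A.2) give
$$r_J\le CM^{2(|J|-1)+2/(h-1)}\le Cm^{|J|-1}.$$

*Weighted circuits.* Given labelled points $y^1,\dots,y^h$, take the coordinates $V_t$ from $y^t$. If the repeated labels agree, these coordinates assemble into a single point $(q,x)$. In that case define
$$\omega(y^1,\dots,y^h)=r_T(q,x)\,1_{\mathcal E}(q,x)\prod_t1\{q_{t+1}(y^t)<q_{t+1}(y^{t+1})\}.$$
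Set $\omega=0$ if the labels disagree or a point is starred. If $\omega>0$, then $y^h\to_1y^1\to_2\cdots\to_hy^h$ is a circuit.

Under the measure $r_T\,d\nu^{\otimes h}$, the assembled point has law $\nu$. Given that point, the $y^t$ are independent with laws $\nu(\cdot\mid V_t)$. Therefore
$$\int\omega\,d\mu^{\otimes h}\ge\theta^h\,\operatorname{E}\Big(1_{\mathcal E}\prod_tu_t\Big)\ge c .$$
Let $\omega_J$ be the conditional mean of $\omega$ under $\mu^{\otimes h}$ given $(y^t)_{t\in J}$. It vanishes if one of these points is starred. Otherwise (A.3) gives $\omega_J\le r_J1\{r_J\le Cm^{|J|-1}\}$. Since $r_J$ has mean one under $\nu^{\otimes J}$, we obtain $\operatorname{E}\omega_J^2\le Cm^{|J|-1}$.

Split the sample into $h$ groups of size $m$. Let $Q=m^{1-h}\sum\omega$, where the sum takes $y^t$ from group $t$. Let $Q_i$ be the part of $Q$ involving point $i$. Classifying pairs of tuples by the set $J$ of places where they coincide gives
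$$\operatorname{E}Q\ge cm,\qquad \operatorname{E}Q_i^2\le\sum_{J\ne\emptyset}m^{1-|J|}\operatorname{E}\omega_J^2\le C .$$
As $R$ meets every circuit, $Q\le\sum_{i\in R}Q_i$. The Cauchy–Schwarz inequality gives $cm\le(Chm\operatorname{E}|R|)^{1/2}$. ∎

To handle labels chosen after seeing all the points, we use the conditioning idea known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). We also use the inequality of Marton (1986): a law $Q$ and a product law $P$ on $m$ coordinates can be coupled so that the expected number of disagreements is at most $\{m\operatorname{KL}(Q\|P)/2\}^{1/2}$.

**Lemma A.4.** *Let $h\ge2$, $k=h^3$ and $M\le N^\gamma$, where $\gamma<(h-1)/(2h)$ is fixed. Among $N$ independent uniform points of $[0,1]^k$, the largest $M$-admissible subset has expected size $o(N)$.*

*Proof.* Choose a largest admissible subset and a circuit-free labelling by a rule that depends only on the set of points. Star the remaining points. The labelled points $Y^i=(q^i,x^i)$ are exchangeable. Suppose that $\operatorname{pr}(x^1\ne\star)\ge4\theta>0$ along a subsequence.

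Put $\Lambda=\log(M^k+1)=O(\log N)$. Let $\mu_j$ be the conditional law of $Y^{j+1}$ given $Y^1,\dots,Y^j$. Let $d_j$ be its expected Kullback–Leibler divergence from the uniform law on positions and labels. Let $e_j$ be the corresponding quantity for its $q$-marginal.

By exchangeability, $d_j$ is nondecreasing, and $0\le d_j\le\Lambda+e_j$. Independence of the positions gives the mutual information bound
$$(N-j)e_j\le I(q^{j+1},\dots,q^N;\,Y^1,\dots,Y^j)\le j\Lambda .$$

Take $m=\lfloor N/\log^4N\rfloor$, and consider the first $\lceil\log^2N\rceil$ blocks of $hm$ indices. Throughout this range, $e_j=O(1/\log N)$. Hence some block, starting after an index $j$, has $d_{j+hm}-d_j=O(1/\log N)$. By the chain rule, the expected divergence of the conditional law of that block from $\mu_j^{\otimes hm}$ is
$$\sum_{i=0}^{hm-1}(d_{j+i}-d_j)=O(m/\log N).$$

Also, $\mu_j(x\ne\star)\ge2\theta$ with probability at least $2\theta$. By Markov's inequality, we can fix $Y^1,\dots,Y^j$ so that this inequality holds, the block divergence is $o(m)$, and the divergence of the $q$-marginal is $o(1)$. We can also require that the block is almost surely circuit-free.

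Replace the $q$-marginal of $\mu_j$ by the uniform law, keeping the conditional law of the labels. By Pinsker's inequality, the resulting law $\mu$ is within $o(1)$ of $\mu_j$, so $\mu(x\ne\star)\ge\theta$ for large $N$. Marton's inequality now couples the block with an independent sample from $\mu$ so that the set $R$ of disagreements has expected size $o(m)$.

The block has no circuit, so $R$ meets every circuit of the independent sample. Since $m\ge M^{2h/(h-1)}$ for large $N$, this contradicts Lemma A.3. ∎

**Proof of Theorem 4.1.** We use the following consequence of Bickel et al. (2009) and Raskutti et al. (2010). Consider a regression with at most $p$ Gaussian covariates, covariance eigenvalues in $[1/K,K]$, at most $\ell$ nonzero coefficients, and Gaussian noise of variance at most $K$. If $\log p=o(n)$, the lasso with the stated penalty has Euclidean error $O\{(\log p/n)^{1/2}\}$ outside an event of probability $O(p^{-2})$.

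A union bound over the rows gives $\operatorname{pr}(\hat G=G_0)\to1$. With probability tending to one, all sample covariances are also within $C(\log p/n)^{1/2}$ of their means. The same then holds for the $\ell\times\ell$ blocks of the refitted $\hat\Sigma$. Thus $\Delta=O_P(p\log p/n)$, and Lemma A.1 gives the same rate for $\bar\Delta$. For any fixed $\gamma>1-1/a$, it follows that $M\le N^\gamma$ with probability tending to one.

Lemma A.2, with constants $\delta/2$ and $2K$, verifies (3.1). Irregular paths therefore occur only in components with two nodes in one interval, so $N_0=O_P(N/w)=o_P(p)$.

An increasing $k$-tuple of nodes in a component corresponds to one of at most $\ell^k$ ordered selections of its unsorted keys. For each selection, the $N$ components give independent uniform points of $[0,1]^k$. It suffices to bound admissible subsets for each selection separately.

For (i), choose $\gamma<1/4$. The probability of an increasing sequence of length $s=\lceil3\sqrt N\rceil$ is at most $\binom Ns/s!\to0$. Admissible subsets thus have size $O_P(N^{2\gamma+1/2})=o_P(N)$.

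For (ii), the condition on $a$ is equivalent to $1-1/a<(h-1)/(2h)$, so Lemma A.4 applies. ∎

The next lemma realizes any admissible family by a Gaussian law. Concealing one variable in the low-order digits of another is the device behind the impossibility theorem of Shah and Peters (2020). Here the concealment is linear and is repeated along relays.

**Lemma A.5.** *Assume (B-0) and (B-1), with any interleaving. Let $m=\lceil p/\log p\rceil$ and $H=\{1,\dots,m\}$. Let $\mathcal S$ be a set of components disjoint from $H$, each with marked nodes $\pi_1<\dots<\pi_k$. If these tuples are $M$-admissible with $M\le p/(n\log^2p)$, then some random $\Sigma$ satisfies (i)–(iii) of Theorem 4.2.*

*Proof.* Fix a circuit-free labelling. For each $t$ and each value of $x_t$, list the corresponding nodes $\pi_t$ in increasing order. Cut each list into as few consecutive pieces as possible of length at most $s=\lceil n\log^2p\rceil$. Call the pieces *relays*. Their number is
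$$r\le kM+kN/s=O\{p/(n\log^2p)\}.$$
Write $v^-$ and $v^+$ for the predecessor and successor of $v$ in its relay.

Let $\varepsilon=p^{-2}$, and let $O$ be an $m\times m$ orthogonal matrix. Take independent standard normal vectors $\zeta\in\mathbb R^{m-r}$, $\xi\in\mathbb R^r$ and $(Z_v)_{v\notin H}$. Define
$$W_H=O\begin{pmatrix}\{m/(m-r)\}^{1/2}\zeta\\ \varepsilon\xi\end{pmatrix},\qquad 
W_v=\begin{cases}Z_v,&v\notin H\text{ unmarked},\\ \xi_i,&v\text{ first in relay }i,\\ Z_{v^-},&v\text{ any other marked node}.\end{cases}$$
Let $\Gamma_0$ be the Cholesky factor of $\Sigma_0$, and let $e_v$ be the coordinate vectors. Put
$$X=\Gamma_0W+\varepsilon\sum_{v\text{ marked}}Z_ve_v .$$
Let $\Sigma$ be the covariance of $X$ given $O$, and draw $O$ from Haar measure.

*Ancestry.* The vector $X_H$ is an invertible linear function of $(\zeta,\xi)$. For $v\notin H$, the coefficient of $Z_v$ in $X$ is $\Gamma_0e_v$ if $v$ is unmarked. It is $\varepsilon e_v+\Gamma_0e_{v^+}$ if $v$ is marked, with the second term absent at the end of a relay. These columns are lower triangular with positive diagonal, so they are the corresponding columns of the Cholesky factor $\Gamma$ of $\Sigma$.

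Consider a walk outside $H$ along nonzero off-diagonal entries of $\Gamma$. From an unmarked node it moves forward within a component. From a marked node $\pi_t$ it jumps to a component $\pi'$ with $\pi\to_t\pi'$, and lands at or after $\pi'_t$. The indices $t$ of successive jumps are therefore nondecreasing.

If a walk from a marked node returned to its own component, merging consecutive jumps with equal index would produce a circuit. Lemma 2.1(i) now gives (i).

*Eigenvalues.* Such a walk has at most $ks$ jumps, and hence $O(s)$ steps. Outside $H$, the diagonal of $\Gamma$ is at least $\varepsilon$. Moreover, $\|\Gamma\|\le C$ and $\|(\Gamma_{HH})^{-1}\|\le C/\varepsilon$. The Neumann series for the inverse of the remaining diagonal block terminates after $O(s)$ terms. Thus $\|\Gamma^{-1}\|\le(C/\varepsilon)^{Cs}$, which gives (iii).

*Total variation.* We compare $n$ copies of $\Gamma_0^{-1}X$ with standard normal data. The coordinates outside $H$ depend only on $(\xi,Z)$. Their covariance is within $C\varepsilon$ of the identity in operator norm, because the $W_v$ with $v\notin H$ are distinct coordinates of $(\xi,Z)$. By Pinsker's inequality, they contribute at most $C\varepsilon\sqrt{np}=o(1)$.

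Condition on the $n$ copies of $(\xi,Z)$, and let $\Xi$ be the $n\times r$ matrix of copies of $\xi$. The $n\times m$ data matrix on $H$ is invariant under right rotations, as is a standard normal matrix. It therefore suffices to compare their Gram matrices,
$$\frac m{m-r}\,\mathcal W(m-r)+\varepsilon^2\Xi\Xi^{\mathsf T}\qquad\text{and}\qquad\mathcal W(m),$$
where $\mathcal W(\eta)$ is a standard $n\times n$ Wishart matrix with $\eta$ degrees of freedom.

For $\eta\ge n+4$, the Wishart density $g$ is continuously differentiable. Its derivative in a direction $B\succeq0$ is
$$\tfrac12g(S)\{(\eta-n-1)\operatorname{tr}(S^{-1}B)-\operatorname{tr}B\}.$$
Since $\operatorname{E}S^{-1}=I/(\eta-n-1)$, this derivative has $L^1$ norm at most $\operatorname{tr}B$. Removing the shift thus costs at most $\varepsilon^2nr=o(1)$ on average.

The laws of $\mathcal W(\eta)/\eta$ form an exponential family in $\eta$. Up to a constant, its log-partition function is
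$$\psi(\eta)=\sum_{i=0}^{n-1}\log\mathrm{Gamma}\Big(\frac{\eta-i}2\Big)-\frac{n\eta}2\log\frac\eta2 .$$
The bound $(\log\mathrm{Gamma})''(x)\le x^{-1}+x^{-2}$ gives
$$\psi''(\eta)\le\sum_{i=0}^{n-1}\Big\{\frac i{2\eta(\eta-i)}+\frac1{(\eta-i)^2}\Big\}\le\frac{n^2}{(\eta-n)^2}.$$
The Kullback–Leibler divergence between $\eta=m-r$ and $\eta=m$ is therefore at most
$$\frac{r^2n^2}{2(m-r-n)^2}=O(\log^{-2}p).$$
This proves (ii). ∎

**Proof of Theorem 4.2.** We construct an admissible family and apply Lemma A.5. The marked keys of the components are independent points of $[0,1]^k$ with densities at most $\ell!$. Divide the cube into boxes of side $1/g$, where $g=\lceil(N\log N)^{1/k}\rceil$. Discard components that share a box or meet $H$. This removes $o_P(N)$ components.

Group the boxes into *diagonals*, the classes under translation in the direction $(1,\dots,1)$. There are at most $kg^{k-1}$ diagonals. The remaining points on one diagonal are ordered identically in all coordinates.

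We label the diagonals using the sphere construction of Behrend (1946), as it is used in extremal graph theory by Ruzsa and Szemerédi (1978) and Alon (2002). Fix an integer $d\ge2$. Some sphere centred at the origin contains at least $b^{d-2}/d$ points of $\{1,\dots,b\}^d$. Take $b=\lceil(dkg^{k-1})^{1/(2d-2)}\rceil$. We can then give each diagonal a distinct pair $(y,z)$ of points of $\{1,\dots,b\}^d$, with $z$ on that sphere. Label its points by $x_t=y+tz$. The number of labels is at most
$$\{(k+1)b\}^d=N^{\frac{k-1}{2k}\cdot\frac d{d-1}+o(1)} .$$
Since $1-1/a>(k-1)/(2k)$, this is eventually below $p/(n\log^2p)$ if $d$ is large enough.

Suppose there is a circuit, and let $(y^i,z^i)$ be the pair of $\pi^i$. Telescoping the label equalities gives
$$(t_j-t_1)z^0=\sum_{i=1}^{j-1}(t_{i+1}-t_i)z^i .$$
Thus $z^0$ is a convex combination, with positive weights, of points on the same sphere. All the $z^i$ are therefore equal, and the label equalities then force all the $y^i$ to be equal. The circuit stays on one diagonal, where each step increases every coordinate. This is impossible. ∎

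**Proof of Theorem 4.4.** The matrix $T=\hat\Gamma^{-1}\Gamma$ is lower triangular with positive diagonal, and $TT^{\mathsf T}=\Psi$. As in the proof of Talagrand's (1996) transportation inequality, $T_{ii}\ge1+\log T_{ii}$ gives
$$\|T-I\|_F^2\le\operatorname{tr}\Psi-p-\log\det\Psi .$$
The eigenvalues of $\Psi$ are at least $1/\kappa$. For $x\ge1/\kappa$,
$$x-1-\log x\le(x-1)^2(1/2+\log\kappa).$$
For $x\ge1$ this follows from Taylor's theorem, and for $x<1$ from the power series in $1-x$. Hence
$$\|\Gamma-\hat\Gamma\|_F^2\le\|\hat\Sigma\|\,\Delta\log(e\kappa).$$
If $j\notin an(i)$, then $\Gamma_{ij}=0$, so each counted pair contributes at least $\tau\|\hat\Sigma\|$ to the left side. Lemma A.1 completes the proof. ∎
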